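# How much symmetry do *M*-estimators of $p$ regression parameters need when $p^2/n$ is large?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\beta$ be an *M*-estimator in a linear model with fixed design and i.i.d. errors. The score $\psi$ is nondecreasing and bounded, with bounded derivatives of all orders, and is centered and nondegenerate under the error law $F$. We show that each pair $(\psi,F)$ has an order $k\in\{1,2,\dots,\infty\}$. If $k<\infty$ and $p=o(n)$, then all contrasts have their classical normal limit in all balanced designs exactly when $p^{2k}/n^{2k-1}\to0$. The fitted values are uniformly consistent in all balanced designs exactly when $p^{2k+1}/n^{2k}\to0$. Every order occurs, and we classify the pairs of infinite order. If $\psi$ or the error density has a suitably bounded analytic extension to a strip, then infinite order is equivalent to symmetry of both $\psi$ and $F$. Without analyticity there are three further types, and each occurs.

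*Key words and phrases.* *M*-estimators, increasing dimension, symmetry, bias, Lagrange inversion.

## 1. Introduction

Let $Y=X\beta+R$, where $X$ is a nonrandom $n\times p$ matrix of rank $p$ with rows $x_i'$, and the errors $R_i$ are independent with law $F$. An *M*-estimator $\hat\beta$ is a root of

$$\sum_{i=1}^n x_i\psi(Y_i-x_i'\beta)=0. \tag{1.1}$$

Write $h$ for the largest diagonal entry of $X(X'X)^{-1}X'$. A sequence of designs is *balanced* if $h=O(p/n)$.

Portnoy (1984) records a disagreement about this estimator. He reports a conjecture of Huber (1981) that asymptotic normality may require symmetry once $p$ reaches $n^{2/3}$. He himself expects normality to survive beyond that point in many asymmetric cases. His normality theorem for the one-way layout allows $p$ close to $n$, but takes $\psi$ odd and $F$ symmetric. This suggests making the pair $(\psi,F)$ the unknown. What growth of $p$ does a given pair permit over all balanced designs, and which pairs permit every power of $n$ below the first?

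Earlier work gives conditions on the design that suffice for a whole class of pairs. Huber (1973) and Yohai and Maronna (1979) obtained normality under $hp^2\to0$ and $hp^{3/2}\to0$, respectively. The closest result is that of Mammen (1989), who derived a stochastic expansion and the behavior of contrasts under $hn^{1/3}(\log n)^{2/3}\to0$. This keeps $p$ below $n^{2/3}$, as does the condition of Portnoy (1985).

For $p$ proportional to $n$, Bellec, Shen and Zhang (2022) treat Gaussian designs. Lei, Bickel and El Karoui (2018) treat a class of fixed designs that excludes the one-way layout. They center at $E\hat\beta$, which equals $\beta$ under symmetry. That symmetry removes the bias is classical (see Harvey, 1978), and the leading bias term is known (Huber, 1973; Withers and Nadarajah, 2010). We know of no converse, and of no determination of the permissible growth when the leading term vanishes.

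We answer both questions for smooth, bounded, nondecreasing scores, under conditions stated in Section 2. Section 3 attaches an order $k$ to each pair. Over balanced designs, the exact threshold is $p=n^{1-1/(2k)}$ for normality and $p=n^{1-1/(2k+1)}$ for uniform consistency of the fitted values. Thus the critical exponent for normality is always one of

$$\tfrac12,\ \tfrac34,\ \tfrac56,\ \tfrac78,\ \dots,\ 1 .$$

Section 4 contains the main result, a classification of the pairs of infinite order. Normalize so that $E\psi'(R)=1$, put $\sigma^2=E\psi^2(R)$, and form the Taylor series

$$K(s,t)=\log E\exp\{s\,\psi(R-t-\sigma^2s/2)\}=\sum_{a,b}K_{ab}s^at^b. \tag{1.2}$$

Then $k=\infty$ if and only if $1$ is not a sum of elements, with repetition allowed, of the set

$$Q=\{a-b:K_{ab}\ne0\}.$$

Ordinary symmetry makes all elements of $Q$ even. There are other possibilities, such as the threefold symmetry $Q=3\mathbb Z$.

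Section 5 shows that an analyticity condition rules out the other possibilities, and that they occur without it. So in the analytic case each of the two predictions holds in a precise form. Normality in all balanced designs with $p\le n^\alpha$ does not force symmetry for any one $\alpha<1$. Required for every $\alpha<1$, it does.

## 2. Conditions on the score, the errors and the design

*Conditions on $\psi$ and $F$.* Let $R$ denote a single error. The following are assumed throughout.

**P1.** $\psi$ is nondecreasing and infinitely differentiable, and $\psi$ and each of its derivatives are bounded.

**P2.** $E\psi(R)=0$, $E\psi'(R)>0$ and $E\psi^2(R)>0$.

We rescale $\psi$ so that $E\psi'(R)=1$. No moments of $R$ are assumed. Since $\psi$ is monotone and takes both signs, the roots of (1.1) form a nonempty convex set. Let $\hat\beta$ be any measurable choice of root.

The next condition is used only in Section 5.

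**P3.** For some $\delta>0$, either $\psi$ has a bounded analytic extension to $|\operatorname{Im}z|<\delta$, or $F$ has a density $f$ with an analytic extension there and $\sup_{|y|<\delta}\int|f(x+iy)|\,dx<\infty$.

For $\psi=\tanh$ or $\arctan$, P3 holds whatever $F$ is. For Student, skew-normal or Gumbel errors, or errors with an independent additive normal component, it holds whatever $\psi$ is.

The pair is *symmetric* if, for some $c$, the law of $R-c$ is symmetric and $\psi(c+\cdot)$ is odd.

*Conditions on $X$.* By equivariance we take $\beta=0$ and $X'X=I$. A *design* is any matrix with $X'X=I$. Then $h=\max\|x_i\|^2\le1$ and

$$\sum_i\|x_i\|^2=p,\qquad \Big\|\sum_ic_ix_i\Big\|^2\le\sum_ic_i^2. \tag{2.1}$$

We study two properties of a sequence of designs.

**(AN)** $a'\hat\beta\to_D\mathcal N(0,\sigma^2)$ for every sequence of unit vectors $a$.

**(UC)** $\max_i|x_i'\hat\beta|\to_P0$.

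Put $g_i(t)=\psi(R_i-t)+t$ and $g_{ij}=g_i^{(j)}(0)/j!$. Each $g_{ij}$ is bounded, and $Eg_{i0}=Eg_{i1}=0$. Equation (1.1) reads

$$\beta=G(\beta),\qquad G(\beta)=\sum_ix_ig_i(x_i'\beta). \tag{2.2}$$

## 3. The order of a pair and the growth thresholds

We start with a bound for sums indexed by graphs. The proof adapts the input–output method of Mingo and Speicher (2012) so as to gain a factor $h$ for each independent cycle.

Let $\Gamma$ be a connected multigraph with root $o$, and put $L(\Gamma)=\#\text{edges}-\#\text{vertices}+1$. Define

$$S_\Gamma(v)=\sum\ \prod_{\text{edges }\{w,\tilde w\}}z_w'z_{\tilde w},$$

where $z_o=v$ and each other $z_w$ runs over $x_1,\dots,x_n$.

**LEMMA 3.1.** *If $\Gamma$ has no bridge and its root has degree $r$ (loops counting twice), then $|S_\Gamma(v)|\le\|v\|^rh^{L(\Gamma)-r/2}$.*

PROOF. By homogeneity it suffices to prove $|S_\Gamma(v)|\le h^{L(\Gamma)}$ for $\|v\|^2\le h$. We use induction on the number of edges. For the induction, allow at each nonroot vertex an extra factor $c_i\in[-1,1]$ depending on its index $i$.

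Suppose $\Gamma$ is the union of edge-disjoint subgraphs $\Gamma_1\ni o$ and $\Gamma_2$, each containing an edge, with exactly one common vertex $w$. Both are connected and bridgeless, and $L(\Gamma)=L(\Gamma_1)+L(\Gamma_2)$. Summing over $\Gamma_2$, rooted at $w$, leaves a factor at $w$ bounded by $h^{L(\Gamma_2)}$. The induction hypothesis for $\Gamma_1$ finishes this case.

Otherwise $\Gamma$ is either one vertex with at most one loop, which is trivial, or a loopless graph without a cut vertex. In the latter case choose an edge $e=\{o,w^*\}$. The vertices can be ordered with $o$ first and $w^*$ last so that every other vertex has an earlier and a later neighbor (Lempel, Even and Cederbaum, 1967). Direct $e$ towards $o$ and all other edges forwards. Every nonroot vertex now has $j\ge1$ incoming and $l\ge1$ outgoing edges. Attach to it the map

$$\sum_ic_i\,x_i^{\otimes l}(x_i^{\otimes j})'.$$

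Its norm is at most $h^{(j+l)/2-1}$, because $\sum_i(x_ix_i')^{\otimes j}\preceq h^{j-1}I$. The sum $S_\Gamma(v)$ is obtained by applying these maps in order, tensored with identities, to $v^{\otimes(r-1)}$, and then taking the inner product with $v$. The product of the norms is at most $h^{L(\Gamma)}$. □

Next we solve (2.2) by iteration, centering at every step. A rooted ordered tree $\tau$ is specified by the list $(\tau_1,\dots,\tau_j)$, $j\ge0$, of subtrees at its root. Its *weight* $|\tau|$ is the number of vertices with at most one child. There are finitely many trees of each weight. Define recursively

$$Z_{i\tau}=g_{ij}\prod_{l=1}^jx_i'u_{\tau_l},\qquad u_\tau=\sum_ix_i(Z_{i\tau}-EZ_{i\tau}).$$

The only tree of weight one is the single vertex, for which $u_\tau=\sum x_i\psi(R_i)$. The centering removes graphs with bridges, as in the one-particle irreducible expansions of field theory.

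**LEMMA 3.2.** (i) *$EZ_{i\tau}=\sum_\Gamma c_{\tau\Gamma}S_\Gamma(x_i)$. This is a finite sum over connected bridgeless rooted graphs with $L(\Gamma)\ge|\tau|/2$, and the coefficients do not depend on $X$ or $i$.*

(ii) *For even $q$, $(E|v'u_\tau|^q)^{1/q}\le C\|v\|h^{(|\tau|-1)/2}$, with $C$ independent of $X$ and $v$.*

PROOF. (i) Unfold the recursion. Each vertex $w$ gets an index $i_w$ and the variable $g_w=g_{i_wj_w}$, where $j_w$ is its number of children. Each edge contributes an inner product. For fixed indices, expanding the centerings gives the expected random factor

$$\sum_S(-1)^{\#S}\prod_{C}E\prod_{w\in C}g_w,$$

where $S$ runs over sets of edges and $C$ over the components of $\tau-S$.

Express each moment through joint cumulants. Say that a partition $\pi$ of the vertices *crosses* an edge if some block meets both sides of that edge. The product of cumulants for $\pi$ appears for exactly those $S$ that contain no edge crossed by $\pi$. Its total coefficient is therefore $1$ if $\pi$ crosses every edge, and $0$ otherwise.

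By independence, a cumulant vanishes unless all its indices agree, and then it does not depend on the common index. Summing over indices thus gives a constant times $S_\Gamma(x_i)$, where $\Gamma$ is $\tau$ with each block identified to one vertex. This graph is bridgeless because every edge is crossed. Since $Eg_{i0}=Eg_{i1}=0$, a nonzero term has every vertex with at most one child in a block of size at least two. Hence

$$L(\Gamma)=\sum_{B\in\pi}(\#B-1)\ge|\tau|/2 .$$

(ii) Join $q$ copies of $\tau$ to a new root that carries $v$ and no random variable. The same expansion writes $E(v'u_\tau)^q$ as a combination of sums $S_\Gamma(v)$, with $\Gamma$ bridgeless, of root degree $q$, and $L(\Gamma)\ge q|\tau|/2$. Apply Lemma 3.1. □

For $L\ge1$ define the finite sum

$$B_L(X)=\sum_\tau\ \sum_{\Gamma:\,L(\Gamma)=L}c_{\tau\Gamma}\sum_ix_iS_\Gamma(x_i). \tag{3.1}$$

By Lemma 3.1, $|S_\Gamma(x_i)|\le\|x_i\|h^{L-1/2}$. So by (2.1) the term for each $(\tau,\Gamma)$ has norm $O(\sqrt p\,h^{L-1/2})$.

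**DEFINITION.** The *order* $k$ of $(\psi,F)$ is the least $L$ such that $B_L(X)\ne0$ for some design $X$. If there is no such $L$, then $k=\infty$.

Let $X^{(m)}$ be the design in which each row $x_i'/\sqrt m$ appears $m$ times. Counting edges and vertices gives

$$B_L(X^{(m)})=m^{1/2-L}B_L(X). \tag{3.2}$$

Since the graphs are connected, $B_L$ of a block-diagonal design is the concatenation of the vectors $B_L$ of its blocks.

**LEMMA 3.3.** *Fix positive integers $\ell$ and $A$. Put $N=2\ell+A+2$ and*

$$u=\sum_{|\tau|\le N}u_\tau,\qquad\gamma=\sqrt p\,h^\ell,\qquad\eta=\sqrt p\,h^{\ell-1/2}.$$

*There are $c,C>0$, independent of $X$, with the following property. If $B_L(X)=0$ for $L<\ell$ and $\gamma\le c$, then with probability at least $1-Ch^A$ the root is unique and*

$$\max_i|x_i'u|\le h^{1/4},\qquad\|\hat\beta-u-B_\ell(X)\|\le C(h^{1/4}+\gamma)\eta. \tag{3.3}$$

*If $\eta\ge1$, this remains true when a term $x_0\psi(R_0-x_0'\beta)$ with $\|x_0\|^2\le h$ is added to the estimating equation.*

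PROOF. Expand $g_i(x_i'u)$ to order $N$ and multiply out the powers of $x_i'u$. This gives

$$g_i(x_i'u)=\sum_{|\tau|\le N}Z_{i\tau}+\rho_i .$$

Here $\rho_i$ consists of a remainder $O(|x_i'u|^{N+1})$ and finitely many $Z_{i\tau}$ whose subtrees at the root have total weight at least $N$. Lemma 3.2(ii) and Hölder's inequality give $E\rho_i^2\le C\|x_i\|^2h^{N-1}$. By (2.1) and Markov's inequality, $\|\sum x_i\rho_i\|\le h\eta$ with probability at least $1-Ch^A$.

Every tree contributing to $B_1,\dots,B_\ell$ has weight at most $2\ell$. The terms with $L>\ell$ are $O(h\eta)$. So on this event

$$G(u)-u=B_\ell(X)+O(h\eta), \tag{3.4}$$

and in particular $\|G(u)-u\|\le C_0\eta$.

We may take $c\le1$, so that $p\le h^{-2\ell}$. By Lemma 3.2(ii),

$$P\{\max_i|x_i'u|>h^{1/4}\}\le Cph^{q/4-1},$$

which is $O(h^A)$ for large $q$.

The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent centered symmetric $p\times p$ matrices with $V_i^2\preceq A_i^2$, for fixed $A_i$, satisfy

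$$P\Big\{\Big\|\sum V_i\Big\|\ge y\Big\}\le2p\exp\Big\{-y^2\Big/\Big(8\Big\|\sum A_i^2\Big\|\Big)\Big\}.$$

Apply it to $\nabla G(0)=\sum g_{i1}x_ix_i'$, using $\sum(x_ix_i')^2\preceq hI$. We get $\|\nabla G(0)\|\le h^{1/4}$ with probability $1-O(h^A)$.

Work on the intersection of these three events. If $\|\beta-u\|\le2C_0\eta$, then $\max|x_i'\beta|\le h^{1/4}+2C_0\gamma$. As $\psi''$ is bounded,

$$\|\nabla G(\beta)\|\le C(h^{1/4}+\gamma).$$

This is at most $1/2$ for small $c$, since $h^\ell\le\gamma$. So $G$ is a contraction of this ball into itself. Its fixed point is an isolated root, hence the only root by convexity of the root set. Now (3.3) follows from (3.4) and $\hat\beta-G(u)=G(\hat\beta)-G(u)$.

The additional term changes $G$ by $O(\sqrt h)$ and $\nabla G$ by $O(h)$. When $\eta\ge1$, both changes are absorbed by the bounds above. □

**THEOREM 3.4.** *Assume P1 and P2, and let $k$ be the order.*

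(a) *Let $k<\infty$. For any sequence of designs, $ph^{2k-1}\to0$ implies (AN), and $ph^{2k}\to0$ implies (UC).*

(b) *Let $k<\infty$ and let $p=p_n=o(n)$ be given. Then (AN) holds for every balanced sequence of $n\times p$ designs if and only if $p^{2k}/n^{2k-1}\to0$. Likewise (UC) holds for every such sequence if and only if $p^{2k+1}/n^{2k}\to0$.*

(c) *If $k=\infty$, then (AN) and (UC) hold whenever $ph^A\to0$ for some $A>0$. In particular they hold for balanced designs with $p\le n^\alpha$, for any $\alpha<1$.*

PROOF. By Lemma 3.2(ii), $a'u=\sum a'x_i\psi(R_i)+O_P(\sqrt h)$ for unit vectors $a$. If $h\to0$, Lindeberg's theorem gives $a'u\to_D\mathcal N(0,\sigma^2)$. Lemma 3.3 gives

$$\|\hat\beta-u\|=O_P(\eta),\qquad\max_i|x_i'\hat\beta|=O_P(h^{1/4}+\gamma).$$

Taking $\ell=k$ proves (a) and the sufficiency in (b). Taking $\ell$ large proves (c).

For necessity, fix an $n_0\times p_0$ design $X_0$ with $b_0=B_k(X_0)\neq0$, and let $h_0$ be its maximal leverage. Put $m=\lfloor n/p\rfloor\to\infty$. Let $X_1$ be block diagonal with $J$ copies of $X_0^{(m)}$, and let $a$ be the unit vector proportional to $(b_0,\dots,b_0)$. By (3.2),

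$$a'B_k(X_1)=\sqrt J\,m^{1/2-k}\|b_0\|.$$

Suppose $p^{2k}/n^{2k-1}\not\to0$. Along a subsequence, $p/m^{2k-1}$ is bounded away from zero. Take $J=\lfloor\delta m^{2k-1}\rfloor$, with $\delta>0$ so small that $Jn_0\le p/4$. Then $X_1$ uses at most $n/4$ rows and $p/4$ columns. Fill the rest with a further diagonal block, a one-way layout whose cell sizes differ by at most one. Off the subsequence use a one-way layout alone. The resulting sequence is balanced.

The estimating equations separate by blocks, so Lemma 3.3 can be applied to $X_1$ alone. For $X_1$ we have $\eta=O(1)$ and $\gamma\to0$. Therefore

$$a'\hat\beta\to_D\mathcal N(\sqrt\delta\,\|b_0\|,\sigma^2)$$

along the subsequence, and (AN) fails.

Suppose now that $p^{2k+1}/n^{2k}\not\to0$. Repeat the construction with $J=\lfloor\delta m^{2k}\rfloor$, and append to $X_1$ the single row $x_0'=\sqrt{h_0/m}\,a'$. The leverages of the enlarged block are at most $h_0/m$, and restoring orthonormal columns does not change fitted values. For $X_1$ we have $\gamma\to\sqrt{\delta p_0}\,h_0^k$ and $\eta\to\infty$. Also $x_0'u\to_P0$. For small $\delta$, the last part of Lemma 3.3 gives

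$$x_0'\hat\beta\ge\sqrt{\delta h_0}\,\|b_0\|-C\delta-o_P(1),$$

with $C$ independent of $\delta$. So (UC) fails if $\delta$ is small enough. □

## 4. The pairs of infinite order

Different trees can contribute the same graph to (3.1) with opposite signs. To decide when everything cancels we need a closed formula.

Put $M(s,t)=Ee^{s\psi(R-t)}$, and let $\Lambda=\sum\Lambda_{ab}s^at^b$ be the Taylor series of $\log M$ at the origin. All series in this section are formal. The series $\Lambda$ is divisible by $s$ and begins with $\sigma^2s^2/2-st$. Hence

$$K(s,t)=\Lambda(s,t+\sigma^2s/2)=-st+\sum_{d\ge3}sU_d(s,t),$$

where $U_d$ is homogeneous of degree $d-1$. Write $\dot U_d=\partial_tU_d$.

For vectors $s,t$ of indeterminates, define a linear functional by $\langle s^\alpha t^{\tilde\alpha}\rangle=\alpha!$ if the multi-indices $\alpha,\tilde\alpha$ are equal, and $0$ otherwise. It satisfies

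$$\langle s_j\Psi\rangle=\langle\partial_{t_j}\Psi\rangle. \tag{4.1}$$

This functional, and its connection with constant terms of Laurent polynomials, appear in Derksen, van den Essen and Zhao (2017).

For a design $X$, set

$$\mathcal E(s,t)=\exp\Big\{\sum_{d\ge3}\varepsilon^{d-2}\sum_i(x_i's)\,U_d(x_i's,x_i't)\Big\}\ \det\Big\{I-\sum_{d\ge3}\varepsilon^{d-2}\sum_ix_ix_i'\,\dot U_d(x_i's,x_i't)\Big\}. \tag{4.2}$$

The inner sums are linear in the tensor $T_d=\sum_ix_i^{\otimes d}$, so $\mathcal E$ is defined for arbitrary symmetric tensors $T_3,T_4,\dots$. The coefficient of $\varepsilon^j$ in $\mathcal E$ is a polynomial in $(s,t)$ with the parity of $j$. We can therefore write

$$\varepsilon\langle t\,\mathcal E\rangle=\sum_{L\ge1}\varepsilon^{2L}\Phi_L,$$

where $\Phi_L$ is a vector of polynomials in $T_3,\dots,T_{2L+1}$.

**LEMMA 4.1.** *For every finite $L\le k$ and every design, $\Phi_L=B_L(X)$. The order $k$ is the least $L$ for which the polynomial $\Phi_L$ is nonzero in some dimension, and $k=\infty$ if there is none.*

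PROOF. *Step 1: the formal mean.* Fix $X$ and a finite $\ell\le k$. Let $\hat\beta$ be the estimator for $X^{(m)}$, and put $\varepsilon=m^{-1/2}$. Then $\theta=\varepsilon\hat\beta$ solves

$$\theta=\bar G(\theta),\qquad\bar G(\theta)=\sum_ix_i\bar g_i(x_i'\theta),$$

where the $\bar g_i$ are independent averages of $m$ copies of $g_1$. Let $\bar g_{ij}$ be their Taylor coefficients.

This equation has a unique formal solution $\theta^*$ without constant term. It is a power series in the $\bar g_{i0},\bar g_{i1}$ whose coefficients are polynomials in the remaining $\bar g_{ij}$. Below, degree means degree in the $\bar g_{i0},\bar g_{i1}$. Put $\xi=\max_{i,\,j\le1}|\bar g_{ij}|$, so that $E\xi^q=O(\varepsilon^q)$ for every $q$. The expectation of a monomial of degree $q$ is a polynomial in $\varepsilon^2$ and is $O(\varepsilon^q)$. So the termwise expectation $E\theta^*$ is a well-defined formal series in $\varepsilon^2$.

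Let $\theta^\circ$ be the part of $\theta^*$ of degree at most $2\ell$. It is bounded, is $O(\xi)$, and solves the equation up to $O(\xi^{2\ell+1})$. When $\xi$ is below a fixed constant, $\bar G$ is a contraction near zero, and hence $\theta-\theta^\circ=O(\xi^{2\ell+1})$. Combine this with (3.2) and Lemma 3.3, taking $A=2\ell$. Outside an event of probability $O(\varepsilon^{4\ell})$,

$$\theta^\circ=\varepsilon u+\varepsilon^{2\ell}B_\ell(X)+O(\varepsilon^{2\ell+1/2})+O(\xi^{2\ell+1}).$$

Since $Eu=0$ and $E\|u\|^2=O(1)$, we obtain $E\theta^\circ=\varepsilon^{2\ell}B_\ell(X)+o(\varepsilon^{2\ell})$. Therefore

$$E\theta^*=\varepsilon^{2\ell}B_\ell(X)+\text{higher powers of }\varepsilon. \tag{4.3}$$

*Step 2: the identity $E\theta^*=\varepsilon\langle t\mathcal E\rangle$.* The Lagrange–Good formula (Good, 1960; Gessel, 1987) states that, for a polynomial $\phi$,

$$\phi(\theta^*)=\sum_\alpha[t^\alpha]\ \phi(t)\,\bar G(t)^\alpha\det(I-\nabla\bar G(t)).$$

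Here $[t^\alpha]$ extracts a coefficient. The term indexed by $\alpha$ has degree at least $|\alpha|/2$. So the sum converges formally, and expectations may be taken term by term. With

$$\mathcal D=\exp\{s'\bar G(\varepsilon t)/\varepsilon\}\det(I-(\nabla\bar G)(\varepsilon t)),$$

the formula gives $\theta^*=\varepsilon\langle t\mathcal D\rangle$ and $1=\langle\mathcal D\rangle$. In the second identity add an indeterminate constant vector to $\bar G$, and take the term linear in that vector. This gives $\langle s\mathcal D\rangle=0$.

Put $W=\Lambda+st$. For scalars $s,t$,

$$E\,e^{s\bar g_i(\varepsilon t)/\varepsilon}=e^{W(\varepsilon s,\varepsilon t)/\varepsilon^2},\qquad E\,\bar g_i'(\varepsilon t)\,e^{s\bar g_i(\varepsilon t)/\varepsilon}=\frac{W_t(\varepsilon s,\varepsilon t)}{\varepsilon s}\,e^{W(\varepsilon s,\varepsilon t)/\varepsilon^2}.$$

The second identity follows by differentiating the first in $t$. The determinant in $\mathcal D$ is affine in each $\bar g_i'$, because $x_ix_i'$ has rank at most one. Independence over $i$ now gives, coefficient by coefficient,

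$$E\mathcal D=e^{\sigma^2s's/2}\,\mathcal E(s,t-\sigma^2s/2).$$

For every polynomial $\Psi$,

$$\langle e^{\sigma^2s's/2}\Psi(s,t)\rangle=\langle\Psi(s,t+\sigma^2s/2)\rangle.$$

Indeed, on the generating function $e^{v's+w't}$ both sides equal $e^{v'w+\sigma^2w'w/2}$. Apply this to each coefficient of $\varepsilon$. We get $\langle s\mathcal E\rangle=0$ and

$$E\theta^*=\varepsilon\langle(t+\sigma^2s/2)\mathcal E\rangle=\varepsilon\langle t\mathcal E\rangle .$$

Comparison with (4.3) shows that $\Phi_\ell=B_\ell(X)$.

*Step 3: designs fill an open set of tensors.* Fix $p$ and $D\ge3$. Take as rows the points of the grid $\{-D,\dots,D\}^p$, scaled so that $T_2=I$. Here $T_1=0$.

At this configuration the map $(x_i)\mapsto(T_1,\dots,T_D)$ has a surjective derivative. Otherwise some nonconstant polynomial of degree at most $D$ would have zero gradient on the whole grid, which is impossible. The image therefore contains a neighborhood of the value at the grid. So the tensors $(T_3,\dots,T_D)$ of designs fill an open set, even if we require $T_1=0$. A polynomial in these tensors that vanishes on all such designs is thus zero. This proves the second assertion. □

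**COROLLARY 4.2.** *If $U_d=0$ for all odd $d<2\ell+1$, then $k\ge\ell$, with equality if and only if $K_{\ell+1,\ell}\ne0$. In particular, $k\ge2$ if and only if*

$$2\,E\psi'(R)\ E[\psi(R)\psi'(R)]=E\psi^2(R)\ E\psi''(R).$$

PROOF. Each term of $\Phi_L$ is built from factors $U_{d_j}$ with $\sum(d_j-2)=2L-1$, so some $d_j$ is odd. Hence $\Phi_L=0$ for $L<\ell$, and $\Phi_\ell$ involves only the single factor $U_{2\ell+1}$. By (4.1),

$$\Phi_\ell=\sum_ix_i\langle U_{2\ell+1}(x_i's,x_i't)\rangle=\ell!\,K_{\ell+1,\ell}\sum_i\|x_i\|^{2\ell}x_i .$$

Finally, $K_{21}=\Lambda_{21}+\sigma^2\Lambda_{12}=-E\psi\psi'+\frac12\sigma^2E\psi''$. □

**THEOREM 4.3.** *Under P1 and P2 the following are equivalent.*

(a) *$k=\infty$.*

(b) *$1$ is not a sum of elements of $Q$.*

(c) *At least one of the following holds:*

- (I) *$Q\subset\nu\mathbb Z$ for some integer $\nu\ge2$;*
- (II) *$Q\subset\{0,2,3,4,\dots\}$;*
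- (III) *$Q\subset\{0,-1,-2,\dots\}$.*

PROOF. If $Q$ has elements of both signs, its sums form a subgroup of $\mathbb Z$. If it does not, then $1$ is a sum only when $1\in Q$. So (b) and (c) are equivalent.

Assume (b). Call $|\alpha|-|\tilde\alpha|$ the *charge* of $s^\alpha t^{\tilde\alpha}$. In both factors of (4.2), $K_{ab}$ multiplies monomials of charge $a-b$. Charges add under multiplication, so $\mathcal E$ has no monomial of charge $1$. Only such monomials contribute to $\langle t\mathcal E\rangle$, and (a) follows from Lemma 4.1.

Now assume (a). By Lemma 4.1, $\langle t\mathcal E\rangle=0$ for all symmetric tensors in all dimensions. We choose tensors that reduce this to a statement in one variable.

*Step 1: one shared direction.* Fix $d_1,\dots,d_N\ge3$ and $w_1,\dots,w_N\ge0$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put

$$v_j=e_0+\sqrt{w_j}\,e_j,\qquad T_d=\sum_{j:\,d_j=d}y_jv_j^{\otimes d}.$$

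Write $A_j=(v_j's)U_{d_j}(v_j's,v_j't)$ and $A_j^*=\dot U_{d_j}(v_j's,v_j't)$. The power of $\varepsilon$ accompanying $y_1\cdots y_N$ is fixed, so we omit it. Since $v_j'v_l=1+w_j\delta_{jl}$, the determinant in (4.2) equals

$$\prod_j(1-w_jy_jA_j^*)-\sum_jy_jA_j^*\prod_{l\ne j}(1-w_ly_lA_l^*).$$

The coefficient of $y_1\cdots y_N$ in $\mathcal E$ is therefore

$$\prod_j(A_j-w_jA_j^*)-\sum_jA_j^*\prod_{l\ne j}(A_l-w_lA_l^*). \tag{4.4}$$

For $j\ge1$, the variables $(s_j,t_j)$ occur only in the $j$th factor of each product. Write $s,t$ for $s_0,t_0$, and put $\Delta=\partial_s\partial_t$. Taking the bracket in $(s_j,t_j)$ turns $\Psi(s+\sqrt{w_j}s_j,\,t+\sqrt{w_j}t_j)$ into $e^{w_j\Delta}\Psi(s,t)$. Moreover

$$e^{w\Delta}(sU)=(s+w\partial_t)e^{w\Delta}U.$$

So with $V_j=e^{w_j\Delta}U_{d_j}$, the factor $A_j-w_jA_j^*$ becomes $sV_j$, and $A_j^*$ becomes $\partial_tV_j$. Thus (4.4) becomes $(s-\partial_t)\big(s^{N-1}\prod V_j\big)$.

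Multiply by $t$, take the remaining bracket and use (4.1). The result is $\langle s^{N-1}\prod V_j\rangle=0$. Comparing coefficients in the $w_j$ gives

$$\Big\langle s^{N-1}\prod_{j=1}^N\Delta^{r_j}U_{d_j}\Big\rangle=0\qquad\text{for all }N\ge1,\ d_j\ge3,\ r_j\ge0. \tag{4.5}$$

*Step 2: an algebra of Laurent polynomials.* If $\Psi(s,t)$ is homogeneous, then $\langle\Psi\rangle$ is a positive multiple of the constant term of $\Psi(z,1/z)$. Put

$$f_{dr}(z)=z\,(\Delta^rU_d)(z,1/z)=\sum_{a+b=d}K_{ab}\,z^{a-b}\prod_{i=0}^{r-1}(a-1-i)(b-i).$$

Let $\mathcal A$ be the algebra generated by $1$ and all the $f_{dr}$. By (4.5), *the coefficient of $z$ vanishes in every element of $\mathcal A$.*

For $a+b=d$ we have

$$4(a-1-i)(b-i)=(d-1-2i)^2-(a-b-1)^2.$$

So the product in $f_{dr}$ is a polynomial of exact degree $r$ in $(a-b-1)^2$. Linear combinations over $r$ can therefore isolate each value of $|a-b-1|$. It follows that, for each $d$ and each $j\ge0$, the part of $f_{d0}$ with exponents $1\pm j$ belongs to $\mathcal A$. Call these parts *pieces*. The set $Q$ consists of $0$ and the exponents that occur in pieces.

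*Step 3: no cancellation.* Suppose $f=cz^{1+j}+\tilde cz^{1-j}$ is a piece with $j\ge2$ and $c\tilde c\ne0$. In any power of $f$, the terms of the binomial expansion have distinct exponents. So every number $N_1(j+1)-N_2(j-1)$ with $N_1,N_2\ge0$ occurs as an exponent in some power of $f$. These numbers are all the integers if $j$ is even, and all the even integers if $j$ is odd.

Since the exponent $1$ is forbidden, $j$ must be odd. Consequently every piece with odd exponents is a monomial.

If $Q\subset2\mathbb Z$, then (b) holds. Otherwise $z^q\in\mathcal A$ for some odd $q$. A piece $f$ as above would make the exponent $1$ occur in some $z^qf^N$, so there is no such piece. Every piece is then a monomial up to an additive constant, and $z^q\in\mathcal A$ for all $q\in Q$. No product of these monomials can equal $z$, which is (b). □

## 5. Necessity of symmetry, and examples

**THEOREM 5.1.** *Assume P1, P2 and P3. The following are equivalent.*

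(a) *For every $\alpha<1$, (AN) holds in all balanced sequences of designs with $p\le n^\alpha$.*

(b) *The same is true of (UC).*

(c) *The pair $(\psi,F)$ is symmetric.*

PROOF. By Theorem 3.4, each of (a) and (b) is equivalent to $k=\infty$. A symmetric pair has $M(-s,-t)=M(s,t)$, so $Q\subset2\mathbb Z$ and $k=\infty$.

Conversely, let $k=\infty$. By P3, $M$ extends analytically to $\mathbb C\times\{|\operatorname{Im}t|<\delta\}$, with $|M(s,t)|\le Ce^{C|s|}$. Under the second alternative of P3 this follows from $M(s,t)=\int e^{s\psi(r)}f(r+t)\,dr$. The function

$$\lambda(t)=M_s(0,t)=E\psi(R-t)$$

is analytic and bounded on the real line. Its Taylor series is $\sum_bK_{1b}t^b=-t+\cdots$. We go through the cases of Theorem 4.3.

*Case (II).* Here $K_{1b}=0$ for $b\ge2$. So $\lambda(t)=-t$, contradicting boundedness.

*Case (III).* Here $K(s,0)=0$ and $K_t(s,0)=-s$. By analytic continuation, for all real $s$,

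$$M(s,\sigma^2s/2)=1,\qquad M_t(s,\sigma^2s/2)=-s.$$

Differentiating the first identity gives $M_s(s,\sigma^2s/2)=\sigma^2s/2$. For large $s$ this contradicts $|M_s|\le M\sup|\psi|$.

*Case (I) with $\nu$ odd.* Let $\omega=e^{2\pi i/\nu}$. Then $K(\omega s,\omega^{-1}t)=K(s,t)$, so near the origin

$$M(s,t)=M(\omega s,t_1),\qquad t_1=\omega^{-1}t+\tfrac12\sigma^2(\omega-\omega^{-1})s.$$

Since $\omega\ne\omega^{-1}$, we may use $(t,t_1)$ as coordinates on $\mathbb C^2$. The left side is analytic for $|\operatorname{Im}t|<\delta$, and the right side for $|\operatorname{Im}t_1|<\delta$. They agree on the intersection of these regions, which is convex. So $M$ extends to their union, where it is bounded by $Ce^{C(|t|+|t_1|)}$.

Let $H(\zeta,\zeta_1)$ be the Fourier transform of $Me^{-t^2-t_1^2}$ over $(t,t_1)\in\mathbb R^2$. Keep $t$ real and shift the $t_1$ contour a distance $|\zeta_1|/2$. This gives

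$$|H(\zeta,\zeta_1)|\le C\exp(C|\zeta_1|-\zeta_1^2/4).$$

Exchanging the roles of the variables gives the same bound in $\zeta$. Hence $|H|\le Ce^{-c(\zeta^2+\zeta_1^2)}$. By Fourier inversion, $M$ extends to an entire function bounded by $C\exp\{C(|s|^2+|t|^2)\}$.

So $\lambda$ is entire of order at most two. It satisfies $\lambda(\omega t)=\omega\lambda(t)$, and is therefore bounded on the $\nu$ lines $\omega^j\mathbb R$. These lines cut the plane into sectors of angle $\pi/\nu<\pi/2$. By the Phragmén–Lindelöf theorem $\lambda$ is bounded, hence constant. This contradicts $\lambda'(0)=-1$.

*Case (I) with $\nu$ even.* Now $M(-s,-t)=M(s,t)$ for all real $s,t$. Put $\tilde\psi(r)=-\psi(-r)$. Then $\psi(R-t)$ and $\tilde\psi(-R-t)$ have the same law for every $t$. Letting $t\to\pm\infty$ shows that $\psi$ and $\tilde\psi$ have the same limits $\pm\kappa$.

For $|y|<\kappa$ let $r(y)=\max\{r:\psi(r)\le y\}$, and define $\tilde r(y)$ likewise from $\tilde\psi$. Then

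$$P\{R-r(y)\le t\}=P\{-R-\tilde r(y)\le t\}\qquad\text{for all }t.$$

So $R$ is symmetric about $c=(r(y)-\tilde r(y))/2$. A law has at most one center of symmetry, so $c$ does not depend on $y$. Thus $\psi$ and $\tilde\psi(\cdot-2c)$ have the same sublevel sets. This means $\psi(r)=-\psi(2c-r)$, which proves (c). □

The next theorem shows that no single exponent $\alpha<1$ would suffice in Theorem 5.1.

**THEOREM 5.2.** (a) *If $\psi$ is a positive multiple of $\tanh$ and P2 holds, then*

$$k=\inf\{\ell\ge1:E\tanh^{2\ell+1}(R)\ne0\}.$$

*Every finite order occurs for this score.*

(b) *Let $\psi$ be odd and nonconstant and satisfy P1. For every $\ell$ there is an error density satisfying P2 and P3 for which the pair is not symmetric and $\ell\le k<\infty$.*

PROOF. (a) We have $\partial_t\tanh(R-t)=\tanh^2(R-t)-1$. So for $a\ge1$, the derivative $\partial_t^b\tanh^a(R-t)$ at $t=0$ is a polynomial in $\tanh R$. It has degree $a+b$, the parity of $a+b$, and a positive leading coefficient.

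Suppose the first nonzero odd moment of $\tanh R$ has order $2\ell+1$. Then $M$ has no terms of odd degree below $2\ell+1$. In degree $2\ell+1$, its coefficients with $a\ge1$ are nonzero and of one sign. Taking the logarithm leaves the lowest odd part unchanged, and the substitution $t\mapsto t+\sigma^2s/2$ preserves the common sign. So $K_{\ell+1,\ell}\ne0$, and Corollary 4.2 gives $k=\ell$. If all odd moments vanish, the same corollary gives $k=\infty$.

To obtain order $\ell$, let $\tanh R$ have density $\frac12(1+P_{2\ell+1}(y))$ on $(-1,1)$, where $P_{2\ell+1}$ is the Legendre polynomial.

(b) Let $\varphi$ be the standard normal density, and take

$$f(r)=\varphi(r)\Big(1+\sum_{j=1}^Jc_j\sin jr\Big).$$

The coefficients of $M$ of odd degree are homogeneous linear functions of the $c_j$. For large $J$ there is a nonzero vector $(c_j)$, with $\sum|c_j|<1$, that makes all those of degree below $2\ell+1$ vanish. Then P2 and P3 hold, and $k\ge\ell$ by Corollary 4.2. The score is odd about zero and about no other point, while $f$ is not even. So the pair is not symmetric, and $k<\infty$ by Theorems 3.4(c) and 5.1. □

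Finally, the cases of Theorem 4.3 that were excluded by P3 all occur without it.

**THEOREM 5.3.** *Let $\Sigma$ be $\nu\mathbb Z$ with $\nu\ge3$ odd, or $\{0,2,3,\dots\}$, or $\{0,-1,-2,\dots\}$. There is a pair satisfying P1 and P2 with $Q=\Sigma$. It has infinite order and is not symmetric.*

PROOF. We take $P\{R=j\}=w_j>0$ for $j=1,2,\dots$, and prescribe the derivatives of $\psi$ at these points one order at a time. We shall have $\sigma^2=1$.

*The requirements.* For $d\ge3$ let $S_d=\{b:0\le b<d,\ d-2b\in\Sigma\}$ and $r_d=\#S_d$. Then $r_d\to\infty$. The inclusion $Q\subset\Sigma$ says that, for each $d$, the polynomial

$$\sum_b\Lambda_{d-b,b}\,t^b=\sum_bK_{d-b,b}\,(t-\tfrac12)^b$$

lies in the span of the powers $(t-\frac12)^b$ with $b\in S_d$.

By Descartes' rule of signs, a nonzero polynomial with at most $r$ terms cannot vanish to order $r$ at a nonzero point. So an element of this span is determined by its coefficients of $1,t,\dots,t^{r_d-1}$, and these are arbitrary. By the same rule, once the others are fixed, all its $r_d$ coordinates are nonzero for all but finitely many values of the last of these coefficients.

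Thus $Q=\Sigma$ will hold if $\Lambda_{d-b,b}$ can be given a value chosen in terms of the $\Lambda_{d-i,i}$, $i<b$, whenever $b\ge r_d$ or $b=r_d-1\ge2$. For each $b$ this concerns only finitely many $d$.

*Orders $0$ and $1$.* Choose $D\ge3$ with $r_d\ge2$ for $d>D$. Let $y_1<\dots<y_{D+1}$ be the Gaussian quadrature nodes for $\mathcal N(0,1)$, and put $y_{j+1}=y_j+2^{-j}$ for $j>D$. For $j>D+1$ put $w_j=\delta2^{-j}$ and $\tilde w_j=\delta4^{-j}$.

Choose the first $D+1$ terms of each sequence so that both measures on $\{y_j\}$ have the standard normal moments of orders $0,\dots,D$. This is a Vandermonde system. For small $\delta$ its solution is close to the quadrature weights, and so is positive.

Prescribe $\psi(j)=y_j$ and $\psi'(j)=\tilde w_j/w_j$. Then P2 holds with $E\psi'=\sigma^2=1$, and $\Lambda_{d,0}=\Lambda_{d-1,1}=0$ for $3\le d\le D$. This meets the requirements for $b\le1$.

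*Orders $b\ge2$.* The coefficient $M_{ab}$ of $s^at^b$ in $M$ equals

$$\frac{(-1)^b}{(a-1)!\,b!}\sum_jw_jy_j^{a-1}\psi^{(b)}(j)$$

plus terms involving only lower derivatives. Also $\Lambda_{ab}-M_{ab}$ is a polynomial in the $M_{il}$ with $i<a$ and $l\le b$. So, for any $J$, another Vandermonde system gives $\Lambda_{1b},\dots,\Lambda_{Jb}$ any desired values, with $\psi^{(b)}(j)=0$ for $j>J$. The coefficients with smaller $b$ are unchanged. By induction on $b$, all requirements can be met.

*Interpolation.* The prescribed increments and slopes both equal $2^{-j}$ for large $j$. So there is a function $\psi_0$ satisfying P1 that is affine near each $j$, with the prescribed value and positive slope.

Let $b_j\ge2$ be the first order at which a higher derivative prescribed at $j$ is nonzero; if there is none, no correction is needed at $j$. Each order is nonzero at only finitely many points, so $b_j\to\infty$. Borel's lemma and a narrow cutoff give a smooth correction near $j$ that supplies the higher derivatives and is arbitrarily small in $C^{b_j-1}$. Adding sufficiently small corrections to $\psi_0$ preserves monotonicity and the boundedness of every derivative.

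The resulting pair has $Q=\Sigma$, so $k=\infty$ by Theorem 4.3. It is not symmetric, because $Q$ contains odd numbers. □

**REMARKS.** (1) An intercept does not change the threshold for (AN), even for contrasts orthogonal to it. By Step 3 of Lemma 4.1, the design $X_0$ in Theorem 3.4 can be chosen with column sums zero. Pad it with zero rows to $n_1$ rows and adjoin the constant column $n_1^{-1/2}$. As $n_1\to\infty$, the tensors $T_d$, $d\ge3$, converge to those of $X_0$ extended by zeros. So for large $n_1$ the slope part of $B_k=\Phi_k$ is nonzero. Use this block in the proof of Theorem 3.4, and form $a$ from the slope part. The full design then contains the constant vector in its column space, and $Xa$ is orthogonal to it.

(2) The thresholds are worst cases over balanced designs, and a particular sequence of designs may allow faster growth. For $k=\infty$, nothing is asserted when $p$ exceeds every power $n^\alpha$ with $\alpha<1$.

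(3) Condition P1 excludes scores with corners or jumps, such as Huber's score and the sign function. The series (1.2) is still defined for them when the error density is smooth enough, but we have not proved that it determines their thresholds.
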